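# Concentration inequalities for suprema of empirical processes and the type of the sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove variance, Bernstein and Fuk–Nagaev inequalities around the mean for suprema of centered empirical processes of i.i.d. variables, when the envelope is respectively square integrable, bounded, or in weak $\mathbb L^\ell$ with $\ell>2$. The Gaussian scale is $\sigma\sqrt n+K\tau_n$, where $\sigma^2$ is the wimpy variance, $K$ is universal, and $\tau_n$ is the $\mathbb L^2$-norm of the type 2 constant of the class restricted to the sample. For each bounded class and each $n$, this correction has the exact worst-case order, once multipliers in $\{-1,0,1\}$ and a common summand are allowed. If $\sigma$ is multiplied by any factor larger than one, $\tau_n$ may be replaced by a multiple of the $\ell^2$-norm of the shattering margins. Finally, the Fuk–Nagaev inequality of weak order $\ell$ holds without correction, for all countable subsets of the dual ball of a separable Banach space, if and only if the space has a type larger than $2\ell/(\ell+2)$.

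## 1 Introduction

Let $X_1,\dots,X_n$ be independent random variables with common law $P$ on a measurable space $\mathcal X$. Let $\mathcal F$ be a countable class of measurable functions with $Pf=0$ and $|f|\le\Phi$, where $\Phi\in\mathbb L^2(P)$. We study
$$Z:=\sup_{f\in\mathcal F}\Big(\sum_{k=1}^nf(X_k)-\operatorname{pen}(f)\Big),\tag{1.1}$$
where the penalty is nonrandom and bounded below. It is zero in the results recalled in this section. The wimpy variance and the weak variance are
$$\sigma^2:=\sup_fPf^2,\qquad \Sigma^2:=\mathbb E\sup_f\frac1n\sum_{k=1}^nf^2(X_k).$$

For a Gaussian process with the same covariance, the fluctuations of the supremum are at most $\sigma\sqrt n$, however large $\mathcal F$ is. An empirical process needs a correction, and our aim is to identify it. In the bounded case the standard answer is Talagrand's inequality [19], in the following form (see also Klein and Rio [8]).

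**Theorem 1.1** (Bousquet [5]). *If $\Phi\le b$, then for $x>0$,*
$$\mathbb P\Big(Z-\mathbb EZ>\sqrt{2x(n\sigma^2+2b\,\mathbb EZ)}+bx/3\Big)\le e^{-x}.$$

For unbounded classes, the moment inequalities of Boucheron, Bousquet, Lugosi and Massart [3] involve $n\Sigma^2$. Einmahl and Li [6] and Adamczak [1] need only $\sigma^2$ and the envelope, but they measure deviations from $(1+\eta)\mathbb EZ$.

Marchina [10] keeps the exact centering. Let $E_k:=k^{-1}\mathbb E\sup_f\sum_{i\le k}f(X_i)$. Let $\zeta_k$ be the upper part of $2\Phi(X_1)$, cut at the quantile which gives it mean $E_k$. Set $V_n:=\sum_{k\le n}\mathbb E\zeta_k^2$ and $\Lambda_\ell:=\sup_{t>0}t\,\mathbb P(\Phi(X_1)>t)^{1/\ell}$.

**Theorem 1.2** ([10], Theorem 3.3). *For $\ell>2$ and $u\in\,]0,1[$, with an explicit constant $K_\ell$,*
$$\mathbb P\Big(Z-\mathbb EZ>(\sigma\sqrt n+\sqrt{V_n})\sqrt{2\log(1/u)}+K_\ell\,n^{1/\ell}\Lambda_\ell\,u^{-1/\ell}\Big)\le u.$$

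We show that all these corrections can be replaced by a universal multiple of
$$\tau_n^2:=\mathbb E\Big[\Big(\sup_{\sum w_k^2\le1}\ \mathbb E_\varepsilon\sup_{f\in\mathcal F}\sum_{k=1}^n\varepsilon_kw_kf(X_k)\Big)^2\Big],\tag{1.2}$$
where the $\varepsilon_k$ are independent signs. One always has $\tau_n^2\le n\Sigma^2$. For symmetric classes, $\tau_n^2$ is also at most $2V_n$, and at most $2b\,\mathbb EZ$ when $\Phi\le b$. Unlike these three quantities, $\tau_n$ is bounded in $n$ for bounded classes with a finite uniform entropy integral, and for bounded vectors in a space of type 2. Theorem 3.3 gives a matching worst-case lower bound, class by class.

For bounded classes, a bound of order $\sigma\sqrt n$ plus a power of $\log n$ times the worst-case value of $\tau_n$ can be extracted from [3], by estimating $\Sigma^2$ as in Srebro, Sridharan and Tewari [17]. That route cannot avoid a logarithm. For $n$ balls thrown into $n$ boxes, and the centered indicators of the boxes, $n\sigma^2\le1$ and $\tau_n\le2$. Yet $\mathbb EZ$, $n\Sigma^2$ and $V_n$ are all at least of order $\log n/\log\log n$.

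Our starting point is Marchina's exchangeability lemma ([10], Lemma 3.10). A weighted version of it bounds the conditional standard deviation of a martingale increment by $\sigma+4\tau_n/\sqrt m$, where $m$ variables remain. Summing the squares still loses a logarithm, and the main work is to remove it. We reveal the variables in an adaptive order, least influential first, and prove a multiplier inequality for the resulting nested sets (Proposition 3.8).

Several ingredients come from elsewhere. Conditioning on a doubled sample is used by Panchenko [14] and by Steinke and Zakynthinou [18], and adaptive revealing by O'Donnell, Saks, Schramm and Servedio [13]. We combine Maurey's sampling [15] with conditioning on the subsample, as in Haussler [7], and we use a sequential coupling in the manner of Marton [11].

Section 2 introduces the parameters. Section 3 states and proves the general inequalities. Section 4 determines the Banach spaces in which $V_n$ can be deleted from Theorem 1.2.

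## 2 Definitions and notations

The letter $K$ denotes universal constants, and $K_\ell$ constants depending only on $\ell$. We write $|\cdot|$ for the Euclidean norm of a vector and for the cardinality of a set. A *$p$-subset* of $R$ contains each element of $R$ independently with probability $p$. Conditional Shannon entropy is denoted by $H(\cdot\mid\cdot)$.

**Definition 2.1.** For $\eta\in[0,1/10]$ and $x=(x_1,\dots,x_n)$, set
$$T_\eta(x):=\sup_{w\in\mathbb R_+^n,\ |w|\le1}\mathbb E_\varepsilon\sup_{f\in\mathcal F}\sum_iw_i\big(\varepsilon_if(x_i)-\eta|f(x_i)|\big),$$
and $\tau_n(\eta):=\|T_\eta(X_1,\dots,X_n)\|_2$.

Thus $\tau_n(0)=\tau_n$. The quantity $T_\eta$ is nonincreasing in $\eta$, and does not decrease when points are added.

**Definition 2.2.** A set $I$ of indices is *$\gamma$-shattered* if there are levels $h_i$ such that, for every $I'\subset I$, some $f\in\mathcal F$ satisfies $f(x_i)\ge h_i+\gamma$ on $I'$ and $f(x_i)\le h_i$ on $I\setminus I'$. The *margin* $\gamma_m(x)$ is the supremum of the $\gamma>0$ for which some set of size $m$ is $\gamma$-shattered. It is $0$ if there is no such $\gamma$.

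**Proposition 2.3.** *Let $\mathcal F$ be finite.*

*(i) There are numbers $0\le d_i\le\Phi(x_i)$ such that, for every set $I$ of indices,*
$$T_\eta(x)^2=\sum_id_i^2,\qquad T_\eta(x_I)^2\ge\sum_{i\in I}d_i^2,\qquad\sum_id_i\le\mathbb E\sup_f\sum_i\varepsilon_if(x_i).$$
*In particular $T_\eta(x,x')^2\le T_\eta(x)^2+T_\eta(x')^2$.*

*(ii) Replacing each $f$ by $|f|$ does not increase $T_\eta$.*

*(iii) Let $N(z):=\max_f\sum_iz_i|f(x_i)|$ and $\lambda:=11/9$. If $\zeta$ has independent, nonnegative, square integrable coordinates, then*
$$\max\big(\mathbb EN(\zeta-\lambda\mathbb E\zeta),\ \mathbb EN(\mathbb E\zeta-\lambda\zeta)\big)\le2T_{1/10}(x)\Big(\sum_i\operatorname{Var}\zeta_i\Big)^{1/2}.$$

*Proof.* (i) Exchanging the suprema, $T_\eta(x)$ is the maximum of $|d|$ over all maps $\varepsilon\mapsto f_\varepsilon$, where $d_i:=(\mathbb E[\varepsilon_if_\varepsilon(x_i)-\eta|f_\varepsilon(x_i)|])_+$. Take a maximizing map. The two inequalities follow from the weights $d_i\mathbf 1_{i\in I}$ and $\mathbf 1_{d_i>0}$, with Jensen's inequality for the last one.

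(ii) This is the contraction principle ([9], Chapter 4), which allows an arbitrary additive term depending on $f$.

(iii) Let $\zeta'$ be an independent copy of $\zeta$, and $\eta=1/10$. Coordinatewise,
$$(1-\eta)(\zeta-\lambda\zeta')\le(\zeta-\zeta')-\eta|\zeta-\zeta'|.$$
The function $N$ is nondecreasing and sublinear. By symmetry and (ii),
$$\mathbb EN(\zeta-\lambda\zeta')\le(1-\eta)^{-1}T_\eta(x)\Big(2\sum_i\operatorname{Var}\zeta_i\Big)^{1/2}.$$
Apply Jensen's inequality in $\zeta'$, or in $\zeta$. ∎

## 3 Statement of results

Except in Theorem 3.2, the assumptions are those of the introduction. An inequality written with $\pm$ holds for each sign separately.

**Theorem 3.1.** *There is a universal constant $K_0$ with the following property. Let $\eta\in[0,1/10]$ and*
$$s_n:=(1+4\eta)\,\sigma\sqrt n+K_0\,\tau_n(\eta).$$

*(a) We have $\operatorname{Var}Z\le s_n^2$.*

*(b) If $\Phi\le b$, then for $x>0$,*
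$$\mathbb P\big(\pm(Z-\mathbb EZ)>s_n\sqrt{2x}+5bx\big)\le e^{-x}.$$

*(c) If $\ell>2$ and $\Lambda_\ell<\infty$, then for $u\in\,]0,1[$,*
$$\mathbb P\Big(\pm(Z-\mathbb EZ)>s_n\sqrt{2\log(1/u)}+K_\ell\,n^{1/\ell}\Lambda_\ell\,u^{-1/\ell}\Big)\le2u.$$

If the leading constant is not required, neither identical distribution nor centering is needed.

**Theorem 3.2.** *Let $X_1,\dots,X_n$ be independent, and let $\mathcal F$ be countable with $|f|\le b$. Put $v:=\sup_f\sum_k\mathbb Ef^2(X_k)$. Then, for $|\theta|\le1/(5b)$,*
$$\log\mathbb Ee^{\theta(Z-\mathbb EZ)}\le K\theta^2\big(v+\tau_n(1/10)^2\big).$$

Next we state the converse. Let $\mathcal G$ be any countable, uniformly bounded class of measurable functions, and let $T_n^*(\mathcal G):=\sup_{x\in\mathcal X^n}T_0(x)$, computed for $\mathcal G$. Consider all the centered processes
$$Z=\sup_{g\in\mathcal G}\sum_{k=1}^n\big(h(Y_k)+Y_kg(X_k)\big).$$
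Here the pairs $(X_k,Y_k)$ are i.i.d., $X_k$ has finite support, $Y_k$ is symmetric in $\{-1,0,1\}$ and independent of $X_k$, and $\mathbb Eh(Y_k)=0$. Let $c_n(\mathcal G)$ be the supremum of $\sqrt{\operatorname{Var}Z}-\sigma\sqrt n$ over these processes, each taken with its own wimpy variance $\sigma^2$.

**Theorem 3.3.** *For every such $\mathcal G$ and every $n$,*
$$T_n^*(\mathcal G)/10\le c_n(\mathcal G)\le K_0\,T_n^*(\mathcal G).$$

This is a worst-case statement. For a particular law, $\operatorname{Var}Z$ can be much smaller than $s_n^2$.

### 3.1 Bounds of the correction term

**Proposition 3.4.** *(a) $\tau_n^2\le n\Sigma^2$.*

*(b) For every $b\ge0$, $\ \tau_n^2\le2b\,\mathbb E\sup_f|\sum_kf(X_k)|+nP(\Phi^2\mathbf 1_{\Phi>b})$.*

*(c) For $\eta\in\,]0,1/10]$, $\ \tau_n(\eta)^2\le K\eta^{-4}\,\mathbb E\sum_{m=1}^n\gamma_m(X_1,\dots,X_n)^2$.*

If $\mathcal F=-\mathcal F$, take for $2b$ the level at which $\zeta_n$ is cut. Then $\mathbb E\zeta_n^2$ is at least $2bE_n$ and at least $4P(\Phi^2\mathbf 1_{\Phi>b})$. Since $E_k$ is nonincreasing, (b) gives $\tau_n^2\le2n\mathbb E\zeta_n^2\le2V_n$.

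*Proof.* We may assume that $\mathcal F$ is finite. Part (a) is the Cauchy–Schwarz inequality. For (b), use $d_i^2\le bd_i+(\Phi^2\mathbf 1_{\Phi>b})(x_i)$ in Proposition 2.3(i), then the symmetrization inequality.

For (c) we use the disambiguation argument of Alon, Hanneke, Holzman and Moran [2]. Consider partial $\{0,1\}$-valued functions on $m$ points, whose largest shattered set has size $d$. We claim that they can be extended to a family $\mathcal E$ of total functions with
$$\log|\mathcal E|\le Kd^{3/4}m^{1/4}.\tag{3.1}$$

Give a subfamily a weight equal to the number of sets it shatters. This weight is at least the sum of the weights of the two subfamilies taking the values $0$ and $1$ at a given point. To extend a function, scan the points and predict at each one the value of larger weight. If the function takes the opposite value, correct the prediction and pass to the corresponding subfamily.

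Each correction at least halves the weight. Hence there are at most $d\log_2(em/d)$ corrections, and none if $d=0$. Their positions determine the extension. So $\log|\mathcal E|\le Kd\log^2(em/d)$, which gives (3.1).

Now fix $x$ and a set $I$ of $m$ indices. For $t>0$, associate with $f$ the partial function equal to $1$ where $f\ge t$ and to $0$ where $f\le(1-\eta)t$. These functions have $d\le\#\{i\le m:\gamma_i\ge\eta t\}$. Let $\mathcal E_t$ be their family of extensions. Put $\xi_i=1$ if $\varepsilon_i=1$ and $\xi_i=-(1+\eta)$ otherwise. Integration over levels gives
$$\sum_{i\in I}(\varepsilon_i-\eta)f_+(x_i)\le(1-\eta)\int_0^\infty\max_{h\in\mathcal E_t}\sum_{i\in I}h_i\xi_i\,dt.$$
By Hoeffding's lemma $\mathbb Ee^{\eta\xi_i/2}\le1$, so the maximum has expectation at most $(2/\eta)\log|\mathcal E_t|$. Treating $f_-$ in the same way and using (3.1), we obtain
$$\mathbb E\sup_f\sum_{i\in I}\big(\varepsilon_if(x_i)-\eta|f(x_i)|\big)\le K\eta^{-2}\Psi_m,\qquad\Psi_m:=m^{1/4}\sum_{i\le m}i^{-1/4}\gamma_i.$$

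Sort $w$ decreasingly and write it as a positive combination of indicators of initial segments. Abel summation gives $T_\eta(x)\le K\eta^{-2}|(\Psi_m-\Psi_{m-1})_m|$. Moreover
$$0\le\Psi_m-\Psi_{m-1}\le\gamma_m+m^{-3/4}\sum_{i\le m}i^{-1/4}\gamma_i.$$
By Hardy's inequality, the right side has Euclidean norm at most $K|\gamma|$. ∎

The next example shows that the square summability in (c) is the right condition. It is used again in Section 4.

**Example 3.5.** Fix integers $L,J\ge1$, numbers $a_0,\dots,a_{J-1}\ge0$, and $n=2^J$. Take disjoint blocks $I_i$ of size $L2^i$, for $i<J$. The space consists of $0$ and the symbols $\pm y$ with $y\in\bigcup_iI_i$. Each symbol has probability $1/(8Ln)$, so that $P(\{0\})\ge3/4$.

Let $\mathcal F$ consist of the odd functions which, on each $I_i$, take values in $\{0,\pm a_i\}$ and have at most $2^i$ nonzero values. Let $\operatorname{pen}=0$ and $D:=\sum_i2^ia_i^2$. Then
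$$n\sigma^2=D/(4L),\qquad\operatorname{Var}Z\ge D/22.\tag{3.2}$$

The first identity is immediate. For the second, let $g(x):=\mathbb E[Z\mid X_1=x]$, an even function, and let $y\in I_i$. By Markov's inequality, with probability at least $1/2$ no other observation equals $\pm y$ and fewer than $2^i$ fall in $\pm I_i$. On this event, changing $X_1$ from $0$ to $\pm y$ adds $a_i$ to $Z$. Off this event, the average of the two changes is nonnegative by convexity. Thus $g(\pm y)-g(0)\ge a_i/2$, and
$$\operatorname{Var}Z\ge n\operatorname{Var}g(X_1)\ge nP(\{0\})\,\mathbb E\big(g(X_1)-g(0)\big)^2\ge3D/64.$$

**Corollary 3.6.** *Let $(\bar\gamma_m)$ be nonnegative and nonincreasing. The following are equivalent:*

*(i) $\sum_m\bar\gamma_m^2<\infty$.*

*(ii) For some $C$, $\operatorname{Var}Z\le C(n\sigma^2+1)$ for all $n$, $P$ and centered classes with square integrable envelope whose margins satisfy $\gamma_m\le\bar\gamma_m$.*

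*Proof.* Theorem 3.1(a) and Proposition 3.4(c) show that (i) implies (ii).

Conversely, take $a_i=\bar\gamma_{L2^{i+1}}/2$ in Example 3.5. A shattered set contains neither $0$ nor two symbols with the same $y$. If it has size $m$, it therefore meets a block with $L2^{i+1}>m$, and its margin is at most $2a_i\le\bar\gamma_m$. For $L\ge11C$, (ii) and (3.2) give $D\le44C$ for every $J$. This implies (i). ∎

### 3.2 Proofs of the main results

By monotone and dominated convergence, we may assume that $\mathcal F$ is finite. We enumerate it and denote by $f_*$ the first function attaining the maximum in (1.1). It is a symmetric function of the sample.

The first lemma restores independence after a little information has been disclosed.

**Lemma 3.7.** *Let $R\subset\{1,\dots,n\}$ be measurable for a $\sigma$-field $\mathcal K$, and let $\omega$ be a $p$-subset of $R$ given $\mathcal K$. Let $Y$ take finitely many values, and let $0<p<p'<1$. From $\mathcal K$, $Y$, $\omega$ and independent randomness, one can construct a set $\omega'$ which is a $p'$-subset of $R$ given $(\mathcal K,Y)$, with*
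$$\mathbb E|\omega\setminus\omega'|\le\frac{H(Y\mid\mathcal K)}{8(p'-p)}.$$

*Proof.* For $y\in R$, let $\alpha_y:=\mathbb P(y\in\omega\mid\mathcal K,Y,\omega\cap\{1,\dots,y-1\})$. Draw $U_y$ uniformly in $[0,\alpha_y]$ if $y\in\omega$, and in $]\alpha_y,1]$ otherwise. Given $(\mathcal K,Y)$, the $U_y$ are independent and uniform. Set $\omega':=\{y\in R:U_y\le p'\}$. Then
$$\mathbb E|\omega\setminus\omega'|=\mathbb E\sum_{y\in R}(\alpha_y-p')_+\le\frac{\mathbb E\sum_{y\in R}(\alpha_y-p)^2}{4(p'-p)}.$$
By Pinsker's inequality and the chain rule, twice the numerator is at most the mutual information of $\omega$ and $Y$ given $\mathcal K$. This is at most $H(Y\mid\mathcal K)$. ∎

We come to the central step. Fix $x_1,\dots,x_n$ and $\Gamma\ge0$. Put $T:=T_{1/10}(x)$ and $A:=\{(|f(x_y)|)_{y\le n}:f\in\mathcal F\}$.

A *scheme* consists of a filtration $(\mathcal H_j)_{j\ge1}$, positive nonrandom weights $\kappa_j$, a random vector $a\in A$, and random subsets $\omega,R_j,Q_j$ of $\{1,\dots,n\}$, such that:

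1. $\kappa_{j+1}\ge2\kappa_j$.
2. $R_j$ is $\mathcal H_j$-measurable and contains $R_{j+1}$, and $R_j=\emptyset$ for $j$ larger than some nonrandom $J$. We write $B_j:=R_j\setminus R_{j+1}$.
3. Given $\mathcal H_j$, the set $\omega\cap R_j$ is a $\frac35$-subset of $R_j$.
4. $Q_j\subset B_j$, and both $Q_j$ and $\omega\cap B_j$ are $\mathcal H_{j+1}$-measurable.
5. $\mathbb E\sum_{y\notin\omega}a_y^2\le\Gamma^2$.

With a scheme we associate
$$V:=\mathbb E\sum_j\kappa_j^2|R_j|,\qquad W:=\mathbb E\sum_j\kappa_j^2|Q_j|,\qquad S:=\mathbb E\sum_j\kappa_j\sum_{y\in Q_j}a_y.$$

**Proposition 3.8.** *Every scheme satisfies $S\le K(T+\Gamma)V^{3/8}W^{1/8}$.*

*Proof.* Let $M$ be the least constant such that $S\le MV^{3/8}W^{1/8}$ for all schemes with the given $A$ and $\Gamma$. The $Q_j$ are disjoint and $W\le V$, so $M\le\max_{a\in A}|a|<\infty$. We show that $M\le K(T+\Gamma)+M/2$.

Two operations preserve schemes. One may enlarge the filtration by independent randomness. One may also keep only the indices in an arithmetic progression, which increases neither $V$ nor $W$.

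Take a scheme with $W>0$, and a large universal constant $C\ge4$. Set
$$\beta:=\frac W{CV},\qquad\rho:=\frac{\sqrt\beta}C,\qquad L:=\lceil\log_2(1/\beta)\rceil.$$
Then $\rho W=\beta^{3/2}V$ and $\sqrt{W/\rho}=C\beta^{1/4}\sqrt V$. Split the indices into $L$ residue classes. Until the last step we work in one class, renumbered, so that $\kappa_j\le\beta\kappa_{j+1}$. We keep the original $V$ and $W$ as upper bounds, and call $S'$ the contribution of this class to $S$.

*(i) Sampling.* Let $Q_j'$ be a $\rho$-subset of $Q_j$, drawn with independent randomness which we add to $\mathcal H_{j+1}$. Put $Y_j:=(R_j,Q_{j-1}')$, with $Q_0'=\emptyset$, and $\mathcal Y:=\sigma(Y_j:j\ge1)$. Define
$$u:=\sum_j\kappa_j\mathbf 1_{Q_j},\qquad\hat u:=\rho^{-1}\sum_j\kappa_j\mathbf 1_{Q_j'},\qquad\bar u:=\mathbb E[u\mid\mathcal Y].$$
Since $\hat u$ is $\mathcal Y$-measurable,
$$u=(u-\lambda\hat u)+\lambda\,\mathbb E[\hat u-\lambda u\mid\mathcal Y]+\lambda^2\bar u.$$
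Use $\langle a,z\rangle\le N(z)$ for the first two terms, and Jensen's inequality for the second. Given $u$, the vector $\hat u$ has independent coordinates with means $u_y$ and variances at most $u_y^2/\rho$. Proposition 2.3(iii) therefore gives
$$S'=\mathbb E\langle a,u\rangle\le5T\sqrt{W/\rho}+\tfrac32\,\mathbb E\langle a,\bar u\rangle.\tag{3.3}$$
We have $\mathbb E|\bar u|^2\le W$. The $B_j$ are $\mathcal Y$-measurable, so $0\le\bar u\le\kappa_j$ on $B_j$, and $\bar u=0$ outside $R_1$.

*(ii) Decoupling.* Let $\omega_j^0$ be the union of $\omega\cap B_j$ and a fresh $\frac35$-subset of $R_{j+1}$. Add this randomness to $\mathcal H_{j+1}$. Then $\omega_j^0$ is $\mathcal H_{j+1}$-measurable. By property 3 at times $j+1$ and $j$, it is a $\frac35$-subset of $R_j$ given $\mathcal H_j$.

Put $p_k:=(7-2^{-k})/10$ and $\mathcal K_{j,k}:=\mathcal H_j\vee\sigma(Y_{j+1},\dots,Y_{j+k})$. Apply Lemma 3.7 successively for $k=1,\dots,J$, with mutually independent new randomizations $U_{j,k}$. We obtain sets $\omega_j^k$ which are $p_k$-subsets of $R_j$ given $\mathcal K_{j,k}$. The exceptional sets $D_{j,k}:=B_j\cap(\omega_j^{k-1}\setminus\omega_j^k)$ satisfy
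$$\mathbb E|D_{j,k}|\le2^{k+1}H(Y_{j+k}\mid\mathcal H_j).\tag{3.4}$$

Note that $\mathcal K_{j,J}=\mathcal H_j\vee\mathcal Y$. For $i<j$, the set $\omega_i^J$ is determined by this $\sigma$-field and by the $U_{i,k}$, which play no role in the construction of $\omega_j^J$. Hence the sets $\omega_j^J$ are independent given $\mathcal Y$. It follows that $\tilde\omega:=\bigcup_j(\omega_j^J\cap B_j)$ is a $p_J$-subset of $R_1$ given $\mathcal Y$.

A point of $B_j$ lies outside $\omega$, or in $\tilde\omega$, or in some $D_{j,k}$. We split $\langle a,\bar u\rangle$ accordingly.

- By property 5, the first part has expectation at most $\Gamma\sqrt W$.
- For the second part, apply Proposition 2.3(iii) to $\bar u\mathbf 1_{\tilde\omega}$, given $\mathcal Y$. Its expectation is at most $\lambda p_J\mathbb E\langle a,\bar u\rangle+T\sqrt W$, and $\lambda p_J<6/7$.
- In the third part, use $\bar u\le\kappa_j$.

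After absorbing the term $\lambda p_J\mathbb E\langle a,\bar u\rangle$, we get
$$\mathbb E\langle a,\bar u\rangle\le7(T+\Gamma)\sqrt W+7\sum_kS_k,\qquad S_k:=\mathbb E\sum_j\kappa_j\sum_{y\in D_{j,k}}a_y.\tag{3.5}$$

*(iii) The exceptional sets.* Add each $U_{j,k}$ to the filtration at time $j+k$. Then $D_{j,k}$ is known at time $j+k$. For fixed $k$, the sets $D_{j,k}$ can therefore serve as the sets $Q_j$ of a scheme along each residue class modulo $k$. By the definition of $M$,
$$S_k\le kMV^{3/8}W_k^{1/8},\qquad W_k:=\mathbb E\sum_j\kappa_j^2|D_{j,k}|.\tag{3.6}$$

Let $F$ be a random subset of $R_j$. Comparing its conditional law with the law proportional to $e^{-t|F|}$ gives
$$H(F\mid\mathcal H_j)\le t\,\mathbb E|F|+e^{-t}\,\mathbb E|R_j|\qquad(t>0).$$
Both components of $Y_{j+k}$ are subsets of $R_j$. The growth of the weights gives
$$\sum_j\kappa_j^2\mathbb E|R_{j+k}|\le\beta^{2k}V,\qquad\sum_j\kappa_j^2\mathbb E|Q'_{j+k-1}|\le\beta^{2k-2}\rho W.$$
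Both bounds are at most $\beta^{3k/2}V$. Choosing $e^{-t}=\beta^{3k/2}$ and using (3.4), we find
$$W_k\le2^{k+2}(1+t)e^{-t}V\le K2^k\beta^{5k/4}V.$$
Since $\beta\le1/4$, (3.6) yields $\sum_kS_k\le KM\beta^{5/32}\sqrt V$.

*(iv) Conclusion.* By (3.3) and (3.5),
$$S'\le K\sqrt V\big(C(T+\Gamma)\beta^{1/4}+M\beta^{5/32}\big).$$
Sum over the $L\le K\beta^{-1/32}$ classes. Since $\beta^{1/8}\sqrt V=C^{-1/8}V^{3/8}W^{1/8}$, we obtain
$$M\le KC^{-1/8}\big(C(T+\Gamma)+M\big),$$
where $K$ does not depend on $C$. Choose $C$ such that $KC^{-1/8}\le1/2$. ∎

*Proof of Theorem 3.2.* Let $\psi(\theta):=\log\mathbb Ee^{\theta(Z-\mathbb EZ)}$ and $|\theta|b\le1/5$. Changing one variable multiplies $e^{\theta Z}$ by a factor in $[2/3,3/2]$.

Take two independent copies $X^+,X^-$ of the sample and independent signs $\varepsilon_k$. Realize the sample as $X_k:=X_k^{\varepsilon_k}$, and put $X_k':=X_k^{-\varepsilon_k}$. Let $\mathbb Q$ have density proportional to $e^{\theta Z}$. Its relative entropy is $\theta\psi'(\theta)-\psi(\theta)$.

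Under $\mathbb Q$, the sample $X'$ keeps its law and is independent of $X$. The conditional law of $X_k$ given $X_1,\dots,X_{k-1}$ has a density $\varphi_k\in[2/3,3/2]$ with respect to its original law $P_k$. Let $\nu$ be the $\mathbb Q$-law of $\varepsilon$ given $X^\pm$, and let $\operatorname{KL}(\nu)$ be its entropy relative to the uniform law.

*(i) Reduction to the signs.* The $\mathbb Q$-expectation of $\varepsilon_k$ given $X_1,\dots,X_{k-1},X_k^+,X_k^-$ is
$$m_k=\frac{\varphi_k(X_k^+)-\varphi_k(X_k^-)}{\varphi_k(X_k^+)+\varphi_k(X_k^-)}.$$
Given $X_1,\dots,X_{k-1}$, the pair $(X_k^+,X_k^-)$ has density $(\varphi_k(x^+)+\varphi_k(x^-))/2$. Hence $\mathbb E_{\mathbb Q}m_k^2\ge\frac13\mathbb E_{\mathbb Q}\operatorname{Var}_{P_k}\varphi_k$.

The chain rule, Pinsker's inequality and Jensen's inequality give $\mathbb E_{\mathbb Q}\operatorname{KL}(\nu)\ge\frac12\sum_k\mathbb E_{\mathbb Q}m_k^2$. Since $P_k(\varphi_k\log\varphi_k)\le\operatorname{Var}_{P_k}\varphi_k$, we conclude that
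$$\theta\psi'(\theta)-\psi(\theta)\le6\,\mathbb E_{\mathbb Q}\operatorname{KL}(\nu).\tag{3.7}$$

*(ii) Adaptive revealing.* Fix $X^\pm$ and work under $\nu$. Put
$$a_k^\pm:=|f_*(X_k^\pm)|,\quad z_k:=a_k^++a_k^-,\quad T:=T_{1/10}(X^+,X^-),\quad\Gamma^2:=\mathbb E_\nu\sum_kf_*(X_k')^2.$$
Flipping $\varepsilon_k$ decreases $Z$ by at most $z_k$. On each edge in direction $k$, apply this at the endpoint where $Z$ is larger. For every subcube $F$ in which $k$ is free, this gives
$$\big|\mathbb E_\nu[\varepsilon_k\mid F]\big|\le\tfrac32|\theta|\,\mathbb E_\nu[z_k\mid F].$$

Reveal the signs one at a time, and let $\mathcal A_t$ be the information after $t$ steps. At each step choose the first unrevealed $k$ which minimizes $\mathbb E_\nu[z_k\mid\mathcal A_t]$, and call the minimum $q_t$. A sign of mean $m$ has relative entropy at most $m^2$. By the chain rule,
$$\operatorname{KL}(\nu)\le\tfrac94\theta^2\,\mathbb E_\nu\sum_{t<n}q_t^2.\tag{3.8}$$

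Let $\kappa_j:=2^j\kappa_0$ for $j\ge1$, with $\kappa_0>0$. Let $t_j$ be the first $t<n$ with $q_t\ge\kappa_j$, or $n$ if there is none. Let $R_j$ be the set of indices unrevealed at time $t_j$, and define $B_j$ and $V$ as for a scheme. The sets $R_j$ decrease, and they are empty when $\kappa_j>2b$.

Before time $t_{j+1}$ we have $q_t<2\kappa_j$, so
$$\mathbb E_\nu\sum_{t<n}q_t^2\le n\kappa_1^2+4V.\tag{3.9}$$
At time $t_j$, every index $k\in R_j$ satisfies $\mathbb E_\nu[z_k\mid\mathcal A_{t_j}]\ge\kappa_j$. Therefore
$$V\le\mathbb E_\nu\sum_j\kappa_j\sum_{k\in R_j}z_k\le2\,\mathbb E_\nu\sum_j\kappa_j\sum_{k\in B_j}(a_k^++a_k^-).\tag{3.10}$$

We now build a scheme for $a^+$. When $\varepsilon_k$ is revealed, its conditional probability of being $1$ is at most $3/5$. Put $k$ in $\omega$ if $\varepsilon_k=1$. Otherwise use a fresh coin, so that the total conditional probability of $k\in\omega$ is exactly $3/5$.

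By backward induction on $t$, the trace of $\omega$ on the unrevealed set is a $\frac35$-subset of it, given the signs and coins seen so far. The same then holds at the stopping times $t_j$. Let $\mathcal H_j$ be this information at time $t_j$, and let $Q_j:=B_j$. If $k\notin\omega$, then $X_k^+=X_k'$, so property 5 holds. Thus Proposition 3.8 applies to $a^+$, and by symmetry to $a^-$.

Hence (3.10) gives $V\le K(T+\Gamma)\sqrt V$. Letting $\kappa_0\to0$ in (3.9) and using (3.8), we obtain
$$\operatorname{KL}(\nu)\le K\theta^2(T^2+\Gamma^2).\tag{3.11}$$

*(iii) Averaging.* Since $X'$ is independent of $f_*$ under $\mathbb Q$, we have $\mathbb E_{\mathbb Q}\Gamma^2\le v$. By Proposition 2.3(i), $T^2\le T_{1/10}(X)^2+T_{1/10}(X')^2$.

Keep $X_k$ with probability $2/(3\varphi_k(X_k))$, and otherwise replace it by a fresh draw from $P_k$. Under $\mathbb Q$, the resulting sample has law $\bigotimes_kP_k$. Given $X$, each index is kept with probability at least $4/9$. Proposition 2.3(i) then gives $\mathbb E_{\mathbb Q}T_{1/10}(X)^2\le\frac94\tau_n(1/10)^2$.

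By (3.7) and (3.11), $(\psi(\theta)/\theta)'\le K(v+\tau_n(1/10)^2)$. Integrating from $0$, as in Herbst's argument, ends the proof. ∎

The leading constant comes from a weighted form of the exchangeability lemma. Let $\mathbb E_k$ be the conditional expectation given $X_1,\dots,X_k$, and let $\Delta_k:=\mathbb E_kZ-\mathbb E_{k-1}Z$.

**Lemma 3.9.** *In the i.i.d. centered case, with $m=n-k+1$, almost surely*
$$(\mathbb E_{k-1}\Delta_k^2)^{1/2}\le(1+4\eta)\sigma+4\tau_m(\eta)/\sqrt m.$$

*Proof.* Absorb the past into the penalty, and rename the remaining variables $X_1,\dots,X_m$. Put
$$h(x):=\mathbb E[Z\mid X_1=x],\qquad G(x,x'):=\mathbb E[f_*(x')\mid X_1=x],$$
and $g(x):=G(x,x)$, $\bar f(x):=\mathbb Ef_*(x)$. Then $h(x)-h(x')\le g(x)-G(x,x')$. Integrating in $x'$, and then separately in $x$, gives
$$\bar f-Pg\le h-Ph\le g.$$
Let $r:=(g-\bar f)_+$. Since $P\bar f=0$, we have $Pg\le\|r\|_2$. Hence $\|h-Ph\|_2\le\sigma+\sqrt2\|r\|_2$.

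Assume $\|r\|_2>0$ and let $w:=r/\|r\|_2$. Let $X'$ be an independent sample, and put
$$I:=\mathbb E\sum_{j\le m}\big((w|f_*|)(X_j)+(w|f_*|)(X_j')\big).$$
Since $f_*$ is symmetric in the sample,
$$m\|r\|_2=\mathbb E\sum_{j\le m}\big((wf_*)(X_j)-(wf_*)(X_j')\big).$$
Subtract $\eta I$, replace $f_*$ by a supremum over $f$, and exchange $X_j$ and $X_j'$ at random. By Definition 2.1 and the Cauchy–Schwarz inequality,
$$m\|r\|_2-\eta I\le2\,\mathbb E\Big[T_\eta(X)\Big(\sum_jw(X_j)^2\Big)^{1/2}\Big]\le2\tau_m(\eta)\sqrt m.$$

By Proposition 2.3(ii), the same argument applies to $|f|$. As $\mathbb E(w|f_*|)(X_j')\le\sigma$, it gives $I-2m\sigma-\eta I\le2\tau_m(\eta)\sqrt m$. Eliminating $I$,
$$\|r\|_2\le\frac2{1-\eta}\big(\eta\sigma+\tau_m(\eta)/\sqrt m\big).$$
Finally $2\sqrt2/(1-\eta)\le4$. ∎

*Proof of Theorem 3.1.* Suppose first that $\Phi\le b$. Write $\tau:=\tau_n(\eta)$ and $\bar\sigma:=(1+4\eta)\sigma$. Let $m_0$ be the largest integer in $[0,n]$ with $m_0\sigma^2\le\tau^2$.

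Conditionally on the first $n-m_0$ variables, Theorem 3.2 bounds the logarithmic Laplace transform of $Z-\mathbb E_{n-m_0}Z$ by $K\theta^2\tau^2$.

For $m_0<m\le n$ we have $\tau/\sqrt m\le\sigma$. By Lemma 3.9, the conditional variances of the first $n-m_0$ increments have nonrandom bounds, whose sum is at most
$$\sum_{m\le n}\big(\bar\sigma^2+24\bar\sigma\tau/\sqrt m\big)\le n\bar\sigma^2+48\bar\sigma\tau\sqrt n.$$
Also $|\Delta_k|\le2b$. Apply Bernstein's bound to each of these increments. For $K_0$ large enough, we obtain
$$\psi(\theta)\le\frac{\theta^2s_n^2}{2(1-5b|\theta|)}\qquad\text{for }|\theta|<1/(5b).$$
This gives (b), by [4], Section 2.4. Letting $\theta\to0$ gives (a) for bounded classes.

In general, let $Z^b$ be the supremum for the functions $f\mathbf 1_{\Phi\le b}-P(f\mathbf 1_{\Phi\le b})$, with the same penalties. Put $c:=P(\Phi\mathbf 1_{\Phi>b})$ and $U:=\sum_k(\Phi\mathbf 1_{\Phi>b})(X_k)$. The new functions are bounded by $2b$ and have variance at most $\sigma^2$. Truncation does not increase $T_\eta$, and subtracting constants of size at most $c$ adds at most $2c\sqrt n$. Moreover
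$$|(Z-\mathbb EZ)-(Z^b-\mathbb EZ^b)|\le U+3nc.$$
Letting $b\to\infty$ proves (a).

For (c), take $b:=n^{1/\ell}\Lambda_\ell$. Then $n\mathbb P(\Phi(X_1)>t)\le(b/t)^\ell$ and $nc\le2b$. The number $\mathsf N$ of indices with $\Phi(X_k)>b$ is binomial with mean at most $1$. If $U>tb$, one of these terms exceeds $tb/\mathsf N$. Conditioning on the other variables in a union bound,
$$\mathbb P(U>tb)\le t^{-\ell}\,\mathbb E(1+\mathsf N)^\ell\le K_\ell t^{-\ell}.$$
So $U\le K_\ell bu^{-1/\ell}$ with probability at least $1-u$. Apply (b) to $Z^b$ with $x=\log(1/u)$, and use $1+\sqrt x+x\le K_\ell u^{-1/\ell}$. ∎

*Proof of Theorem 3.3.* A common summand does not change $T_0$, and multipliers in $\{-1,0,1\}$ do not increase it. The upper bound is therefore Theorem 3.1(a).

For the lower bound, let $\mathbb P(Y_k\ne0)=q\in\,]0,1[$ and $h(y)=t(y^2-q)/\sqrt{q(1-q)}$. Put $\mathsf N:=\sum_kY_k^2$ and $Z_0:=\sup_g\sum_kY_kg(X_k)$. Since $h(Y_k)$ is orthogonal to $Y_kg(X_k)$, we have $\sigma=t+o(1)$ as $t\to\infty$. On the other hand,
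$$\sqrt{\operatorname{Var}Z}\ge\frac{\operatorname{Cov}(Z,\mathsf N)}{\sqrt{nq(1-q)}}=t\sqrt n+\frac{\operatorname{Cov}(Z_0,\mathsf N)}{\sqrt{nq(1-q)}}.$$
Consequently
$$\frac d{dq}\mathbb EZ_0=\frac{\operatorname{Cov}(Z_0,\mathsf N)}{q(1-q)}\le\frac{c_n(\mathcal G)\sqrt n}{\sqrt{q(1-q)}}.$$
Integrating over $q$ gives, for every finitely supported law,
$$\mathbb E\sup_g\sum_{k\le n}\varepsilon_kg(X_k)\le\pi c_n(\mathcal G)\sqrt n.\tag{3.12}$$

Fix $x_1,\dots,x_n$ and $w\in\mathbb R_+^n$ with $|w|=1$. Take $X_k=x_{I_k}$, where the $I_k$ are independent and $\mathbb P(I_k=i)=\mu_i/n$ with $\mu_i:=(nw_i^2+1)/2$. The variable $\xi_i:=\sum_k\varepsilon_k\mathbf 1_{I_k=i}$ satisfies $\mathbb E\xi_i^2=\mu_i$ and $\mathbb E\xi_i^4\le\mu_i+3\mu_i^2\le5\mu_i^2$. By Hölder's inequality,
$$\mathbb E|\xi_i|\ge\sqrt{\mu_i/5}\ge w_i\sqrt{n/10}.$$
The law of $(\xi_i)$ is invariant under changes of signs. By Jensen's inequality and contraction, the left side of (3.12) is at least $\sqrt{n/10}\ \mathbb E\sup_g\sum_i\varepsilon_iw_ig(x_i)$. Since $\pi\sqrt{10}<10$, the proof is complete. ∎

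## 4 Application to power-type tail

Consider first the setting of [10], Section 4, where $Z=\sup_{g\in\mathcal G}\sum_kY_kg(X_k)$. The functions $g$ are centered and bounded by $1$. The $Y_k$ are nonnegative, i.i.d., independent of the $X_k$, and satisfy $\mathbb P(Y_k>t)\le t^{-\ell}$ with $\ell>2$. Assume that the uniform entropy integral $J(1,\mathcal G)$ is finite.

Dudley's entropy bound, applied to the probability measure proportional to $\sum_kw_k^2Y_k^2\delta_{X_k}$, gives
$$\tau_n\le KJ(1,\mathcal G)\,\big\|\max_kY_k\big\|_2\le K_\ell J(1,\mathcal G)\,n^{1/\ell}.$$
The correction in Theorem 3.1(c) is thus absorbed by the power-type term. The correction in [10], Theorem 4.2, has order $n^{\ell/(4\ell-4)}$, which is larger for every $\ell>2$.

The entropy condition is far from necessary for this absorption. Recall that a Banach space has *type $q$* if $\mathbb E\|\sum_i\varepsilon_ix_i\|\le C(\sum_i\|x_i\|^q)^{1/q}$ for some $C$ and all finite families $(x_i)$. Below, $\mathcal F$ ranges over the countable subsets of the dual unit ball, $\Phi$ is the norm, $P$ ranges over the centered laws with $\Lambda_\ell<\infty$, and $\operatorname{pen}=0$.

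**Theorem 4.1.** *Let $\mathbb B$ be a separable real Banach space, $\ell>2$ and $p:=2\ell/(\ell+2)$. The following are equivalent.*

*(i) $\mathbb B$ has type $q$ for some $q>p$.*

*(ii) There is $C$ such that, for all $n$, $P$, $\mathcal F$ and $u\in\,]0,1[$,*
$$\mathbb P\Big(\pm(Z-\mathbb EZ)>\sigma\sqrt{2n\log(1/u)}+Cn^{1/\ell}\Lambda_\ell\,u^{-1/\ell}\Big)\le2u.$$

*(iii) There is $C$ such that $\sqrt{\operatorname{Var}Z}\le C(\sigma\sqrt n+n^{1/\ell}\Lambda_\ell)$ for all $n$, $P$ and $\mathcal F$.*

**Remark 4.2.** An infinite-dimensional space $\mathbb L^r$ has these properties exactly when $p<r<\infty$. If $\mathbb B$ only has type $p$, the proof below gives (ii) with the strong moment $(\mathbb E\|X_1\|^\ell)^{1/\ell}$ in place of $\Lambda_\ell$. If $\mathbb B$ has type 2 and $\|X_1\|\le b$, then $\tau_n\le Cb$ for every $n$.

*Proof of Theorem 4.1.* Assume (i). We may take $q<2$. Define $r>\ell$ by $1/q=1/2+1/r$. Type $q$ and Hölder's inequality give $T_0(x)\le C(\sum_i\|x_i\|^r)^{1/r}$. Splitting at $b=n^{1/\ell}\Lambda_\ell$, we get
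$$C^{-2}\tau_n^2\le\big(nP(\Phi^r\mathbf 1_{\Phi\le b})\big)^{2/r}+nP(\Phi^2\mathbf 1_{\Phi>b})\le\Big(\Big(\frac r{r-\ell}\Big)^{2/r}+\frac\ell{\ell-2}\Big)b^2.$$
Theorem 3.1(c) with $\eta=0$ now gives (ii). Since $\ell>2$, integrating (ii) gives (iii).

Suppose that (i) fails. By the Maurey–Pisier theorem ([12]; see [9], Chapter 9), $\mathbb B$ contains arbitrarily large finite families $(e_y)$ such that
$$\|\alpha\|_p\le\Big\|\sum_y\alpha_ye_y\Big\|\le2\|\alpha\|_p\quad\text{for all }\alpha.$$
We realize Example 3.5 in $\mathbb B$. For $y\in I_i$, represent the symbol $\pm y$ by the vector $\pm2^{-i/\ell}e_y$. Block $i$ has probability $2^i/(4n)$, so $n^{1/\ell}\Lambda_\ell\le2$.

Let $p'$ be the conjugate exponent, so that $1/p'+1/\ell=1/2$. Take the functionals whose values at the $e_y$, $y\in I_i$, belong to $\{0,\pm(J2^i)^{-1/p'}\}$, with at most $2^i$ nonzero values in block $i$. Their coefficient vectors have $\ell^{p'}$-norm at most $1$. By the Hahn–Banach theorem they extend to elements of the dual unit ball.

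This is Example 3.5 with $a_i=J^{-1/p'}2^{-i/2}$, hence with $D=J^{2/\ell}$. By (3.2), property (iii) would give
$$J^{1/\ell}/\sqrt{22}\le C\big(J^{1/\ell}/\sqrt{4L}+2\big)$$
for all $L$ and $J$. This is false when $L$, and then $J$, are large. ∎
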